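# Memorization Freezes the Narrow Layer: Global Convergence of Two-Hidden-Layer ReLU Networks with a First Layer of Constant Width

Claude

*Autonomous unpublished manuscript*

#### Abstract

A narrow hidden layer followed by a wide one does not stay near its initialization, so the usual kernel proofs of convergence do not apply to it. We analyze this architecture, with ReLU in both layers, on $n$ independent samples with noisy labels in a fixed dimension $d$. We prove that gradient flow reaches zero loss exponentially fast with only $O(d)$ first-layer neurons, however large $n$ is, and a second layer of polynomial width. This holds for random labels at the standard initialization scale, and for every smooth target with label noise at scale $\log^2 n$. The training is not lazy: the norm of the first layer grows to $\tilde\Theta(n^{d/(4d-4)})$. Convergence follows because memorizing noise in the wide layer locks the *direction* of the narrow layer. More generally, if the first layer stays nondegenerate until the loss passes the noise level, the features it has learned by then are kept, up to scale and a polynomially small error, all the way to interpolation.

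**Keywords:** Partial over-parameterization, ReLU, gradient flow, memorization, feature learning.

## I. Introduction

Neural networks trained by gradient methods can fit even random labels [1]. The standard explanation requires every hidden layer to be so wide that the weights hardly move. Kong [2] raised the question of whether convergence survives when the first of two hidden layers has constant width and only the second is wide.

Theorem 3 of [2] asserts that it does, on the grounds that the first layer stops moving as the second gets wider. The assertion cannot hold as stated. With one sample and $h_1$ first-layer neurons, all of them are inactive with probability $2^{-h_1}$, and the gradient then vanishes whatever the second width. A deeper obstacle is that a narrow layer keeps moving even in the infinite-width limit [7], [8]. Over a long run it could switch off a sample or merge two samples.

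In this work we show that, for noisy data, the noise itself prevents this. To fit the noise, the wide layer must store a fine pattern at the current positions of the features. If the features move, the stored pattern becomes useless and a nearly orthogonal one must be stored. We show that the training path is too short to store many such patterns. The features therefore stay in place, although the weights that produce them grow without bound as $n\to\infty$.

We obtain two results.

1. **Convergence at constant width (Theorem 3).** A first layer of width $O(d+\log(1/\delta))$ suffices for exponential convergence with probability $1-\delta$. We also determine the final norm of that layer up to logarithmic factors.
2. **Features survive interpolation (Theorem 4).** The first layer may move by a constant amount while the signal is being learned. If it does not degenerate in that phase, its direction is frozen for the rest of training.

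The results concern gradient flow, a fixed input dimension, and a second layer initialized in cancelling pairs.

## II. Related Works

**Convergence near initialization.** The least-eigenvalue argument of [3] and its deep versions [4], [5] require all hidden layers to have polynomial width. They describe lazy training in the sense of [6]. For smooth activations, later results need a first layer of width at least $n$ [9], or widths of order $\sqrt n$ on high-dimensional data [10].

The closest result for ReLU is [11], where only the last hidden layer is wide. The other widths may be constant there for a specially scaled initialization, and of order $n^{\epsilon}$ for a random one with reduced output variance. That proof uses the gradient of the output layer and keeps the hidden representation near its initial value. In our setting the output layer is fixed and the first layer grows by a polynomial factor.

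**Bottlenecks.** The tangent kernel is not constant when one layer is narrow [7]. Limiting equations for such networks are derived in [8] for smooth activations, without a convergence theorem for nonlinear networks. The recent framework of [12] covers analytic architectures outside the kernel regime and gives convergence to a neighborhood of a stationary point. We know of no earlier valid convergence theorem for the model of [2] with a first-layer width independent of $n$.

**Features under overfitting.** Using dynamical mean field theory, Montanari and Urbani [13] predict that high-dimensional two-layer networks *unlearn* their features while interpolating noise. A two-stage picture of signal learning and noise fitting is proved in [14] for a two-layer convolutional model. Experiments on deep networks find that memorization mostly affects the later layers [15]. Theorem 4 proves that no unlearning occurs in our setting.

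**Borrowed tools.** The balance identity behind (8) is from [16], and the paired initialization is from [6]. Our regularity condition is a quantitative form of the injectivity condition of [17]. Interpolation by bumps with nearest-neighbor radii follows [18]. The spectrum of the ReLU kernel is taken from [19].

## III. Preliminaries

### A. Notations

Let $d\ge2$, $\nu=d-1$ and $\sigma(t)=\max(t,0)$. As in [2], the network is

$$f(x;A,B)=\frac1{\sqrt{h_1h_2}}\,w^\top\sigma(B\sigma(Ax)),$$

where $A\in\mathbb R^{h_1\times d}$ has rows $A_r$, $B\in\mathbb R^{h_2\times h_1}$ has rows $B_p$, and $w\in\{\pm1\}^{h_2}$ is not trained. The width $h_2$ is even. The first $h_2/2$ rows of $B(0)$ are independent standard Gaussian vectors. The remaining rows repeat them with the opposite sign of $w_p$, so the initial output is zero. We write

$$\theta=(A,B),\qquad a=\|A\|_F,\qquad U=A/a.$$

For samples $(x_i,y_i)$, let $u_i=f(x_i;A,B)$, $e=u-y$ and $L=\frac12\|e\|^2$. Let $\Delta_i=\min_{j\ne i}\|x_i-x_j\|$ and $\Delta=\min_i\Delta_i$.

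Positive constants $c,C$ may depend on $d$, $h_1$, the data distribution and the parameter $\kappa$ below. They never depend on $n$ or $h_2$. A tilde hides powers of $\log n$, and $n$ is always sufficiently large.

### B. Problem Definition

A gradient flow is a locally absolutely continuous curve satisfying $\dot\theta\in-\partial L(\theta)$ for almost every $t\ge0$, where $\partial$ is the Clarke subdifferential. Such curves exist, and our results hold for all of them. For almost every $t$,

$$\dot L=-\|\dot\theta\|^2,\qquad a\dot a=-e^\top u,\qquad \dot B_p=-\frac{w_p}{\sqrt{h_1h_2}}\sum_ie_i\chi_{pi}\,\sigma(Ax_i),\tag{1}$$

with $\chi_{pi}\in\partial\sigma(B_p^\top\sigma(Ax_i))$. The first identity is the chain rule for locally Lipschitz semialgebraic functions [20]. The second is Euler's identity, since $u$ is homogeneous in $A$. The last two hold for the gradient outside a null set of parameters, and are preserved by limits and convex combinations.

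### C. The Width and Data Assumptions

**Assumption 1.** The width $h_1$ is fixed, and $h_2\ge n^{120}$.

We have not optimized this exponent.

**Assumption 2.** The samples are independent draws from a fixed distribution with the following properties.

- The input has a density on $S^{d-1}$ that is bounded above and bounded away from zero.
- $|y|\le1$, and $\operatorname{Var}(y\mid x)$ is bounded away from zero.
- The target $f_*(x)=\mathbb E[y\mid x]$ has finite norm $\beta=\|f_*\|_{C^{h_1}}$.

Random sign labels are an example with $f_*=0$. We also write $f_*$ for the vector $(f_*(x_i))_i$. Define the noise, the noise level, and the time at which the loss is $N$ below that level:

$$\xi=y-f_*,\qquad L_*=\tfrac12\|\xi\|^2,\qquad t_N=\inf\{t:L(t)\le L_*-N\}.$$

With probability $1-o(1)$,

$$cn\le L_*\le2n,\qquad \Delta\ge n^{-3},\qquad \sum_i\Delta_i^{-1}\le n^{1+1/\nu}\log^2n.\tag{2}$$

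The first claim is the law of large numbers. The second follows from $\Pr(\Delta_i\le s)\le Cns^\nu$. The same bound gives $\mathbb E\min(n^3,\Delta_i^{-1})\le Cn^{1/\nu}\log n$, and Markov's inequality gives the third.

### D. Regular First Layers

Call a matrix $U$ with $\|U\|_F=1$ **$\kappa$-regular** if:

- every row has norm at least $\kappa$;
- for every unit vector $x$, the submatrix $U_I$ with rows $I=\{r:U_r^\top x\ge\kappa\}$ satisfies $\|U_Iz\|\ge\kappa\|z\|$ for all $z\in\mathbb R^d$.

Let $\mathcal U$ be the set of $\kappa$-regular matrices. A unit-norm matrix within distance $\kappa$ of a $2\kappa$-regular one lies in $\mathcal U$. For $U\in\mathcal U$ we have $\kappa\le\|\sigma(Ux)\|\le1$ on the sphere, and we set $\zeta_U(x)=\sigma(Ux)/\|\sigma(Ux)\|$.

The tangent kernel of the wide layer is

$$K(z,z')=\frac{z^\top z'}{h_1}\Pr_{b\sim\mathcal N(0,I)}(b^\top z>0,\ b^\top z'>0)=\frac{z^\top z'\,(\pi-\angle(z,z'))}{2\pi h_1}.$$

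Let $\mathcal H$ be its reproducing kernel Hilbert space, and let $\Phi_U(x)=K(\sigma(Ux),\cdot)$. Define $S_U:\mathcal H\to\mathbb R^n$ by $(S_UF)_i=\langle F,\Phi_U(x_i)\rangle$. For $v\in\mathbb R^n$ put

$$\|v\|_*=\sup_{U\in\mathcal U}\ \min\{\|F\|:S_UF=v\}.$$

Thus $|e^\top v|\le\|v\|_*\|S_U^*e\|$ for every $U\in\mathcal U$.

**Proposition 1.** *Let $U,V\in\mathcal U$, and let $x,x',o,o'$ be unit vectors.*

*(a) $\frac\kappa2\|x-x'\|\le\|\zeta_U(x)-\zeta_U(x')\|\le\frac2\kappa\|x-x'\|$.*

*(b) If $\|x-o\|\le s$ and $\|x'-o'\|\le s$, then*

$$|\langle\Phi_U(x)-\Phi_U(o),\Phi_V(x')-\Phi_V(o')\rangle|\le Cs\,D_{UV}(o,o'),$$

*where $D_{UV}(o,o')=\min\{1,\ s/\|\zeta_U(o)-\zeta_V(o')\|\}$.*

An *$s$-bump at $o$* is a function on $S^{d-1}$ that vanishes outside the ball of radius $s$ about $o$ and whose derivatives of each order $l\le h_1$ are bounded by $Cs^{-l}$.

**Proposition 2.** *Let $\psi_j$ be $s_j$-bumps at $o_j$, where $s_j\le\kappa^2/8$ and $\|o_j-o_l\|\ge9\kappa^{-2}(s_j+s_l)$ for $j\neq l$. For all reals $b_j$ and all $U\in\mathcal U$, some $F\in\mathcal H$ satisfies*

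$$F(\sigma(Ux))=\sum_jb_j\psi_j(x)\ \text{ on }S^{d-1},\qquad \|F\|^2\le C\sum_jb_j^2/s_j.$$

*In particular, for all $v\in\mathbb R^n$ and $U\in\mathcal U$,*

$$\|f_*\|_*\le C\beta,\qquad \|v\|_*^2\le C\sum_iv_i^2/\Delta_i,\qquad \|S_U^*v\|^2\ge c\Delta\|v\|^2.\tag{3}$$

## IV. Main Result

### A. Theorems of Convergence and Freezing

Both theorems are under Assumptions 1 and 2.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Fix $\delta\in(0,1)$ and $h_1\ge C_0(d+\log(1/\delta))$. Let $A(0)$ have independent $\mathcal N(0,\alpha^2)$ entries, where either*

*(i) $f_*=0$ and $\alpha=1$, or*

*(ii) $f_*$ is arbitrary and $\alpha=\log^2n$.*

*For all large $n$, with probability at least $1-\delta$, every gradient flow converges to a point of zero loss, and*

$$L(t)\le\exp\Big(-c\Delta\int_0^ta^2\Big)L(0),\qquad a(t)\ge\frac{a(0)}2,\qquad a(\infty)=\tilde\Theta\big(n^{\frac d{4d-4}}\big).\tag{4}$$

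*Moreover, $\sup_t\|U(t)-U(0)\|_F$ is at most $n^{-1/(120d^2)}$ in case (i), and is $O(\log^{-2}n)$ in case (ii).*

Testing the initial tangent kernel on the closest pair of inputs shows that its least eigenvalue is at most $C\Delta a(0)^2$. So (4) gives the rate predicted by that eigenvalue, up to a constant. It also shows that the eventual rate is faster by a factor $\tilde\Omega(n^{d/(2d-2)})$.

The next theorem does not require the direction of the first layer to stay near its initial value.

**Theorem 4.** *Fix $\kappa>0$ and let $t_*=t_{\sqrt n}$. With probability $1-o(1)$ over the sample and $B(0)$, the following holds for every $A(0)$ with $1\le a(0)\le n^{1/8}$ and every gradient flow. If $U(t)$ is $2\kappa$-regular at all times $t\le t_*$, then $t_*<\infty$ and*

$$\sup_{t\ge t_*}\|U(t)-U(t_*)\|_F\le n^{-1/(120d^2)}.\tag{5}$$

*The flow converges to a point of zero loss, (4) holds, and $a(t_*)=\tilde O(n^{1/8})$.*

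At time $t_*$ the network has fitted only an $O(n^{-1/2})$ fraction of the noise. It then fits all the rest, while the first layer grows by a factor of at least $n^{1/8}$ in an almost fixed direction. Since the statement is uniform in $A(0)$, it also covers pretrained first layers.

### B. Steps of Proof

The proofs of the propositions and lemmas are in Appendix A. We assume $1\le a(0)\le n^{1/8}$ throughout. All lemmas hold on one event of probability $1-o(1)$, which includes (2) and does not depend on $A(0)$.

Let $T=\inf\{t:A(t)=0\text{ or }U(t)\notin\mathcal U\}$. For $t<T$ define

$$G=S_U^*e,\qquad \phi(t)=-\int_0^taG,\qquad F=a\phi,\qquad R(t)=3\int_0^ta\|\dot\theta\|.$$

Here $F\in\mathcal H$ represents the wide layer acting on the normalized features, $G$ is the gradient with respect to $F$, and $R$ is a weighted path length.

**Lemma 5.** *Let $\varepsilon=n^{-30}$. On $[0,T)$,*

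$$\|u-S_UF\|\le\varepsilon,\qquad a\|G\|\le2\|\dot\theta\|,\qquad \dot L\le-c\Delta a^2L,\tag{6}$$

$$a(0)/2\le a\le n^3,\qquad \|F\|\le a^2\le a(0)^2+R,\qquad \|\dot F\|\le\dot R,\tag{7}$$

$$\big|a^2-a(0)^2-\|\phi\|^2\big|\le\varepsilon.\tag{8}$$

Thus the loss converges exponentially as long as the first layer is regular, and it remains to prove $T=\infty$. The next lemma says that the flow matches any competitor after a path not much longer than the competitor's norm.

**Lemma 6.** *Let $\|v\|_*\le\rho$, where $\rho\ge1/n$. If $t<T$ and $L(t)\ge\frac12\|v-y\|^2+n^{-3}$, then $R(t)\le C\rho\log^2n$.*

The norm needed to get $N$ below the noise level turns out to be about

$$\rho_N=N^{1+\frac1{2\nu}}/\sqrt n.$$

Fix a finite cover of $S^{d-1}$ by closed caps $\Omega$ of radius $\kappa/4$. In each cap we extract the component of the noise at a given resolution.

**Lemma 7.** *Let $m$ be an integer in $[n^{1/8},n/\log^2n]$ and let $s=m^{-1/\nu}$, so that $\rho_m=m/\sqrt{ns}$.*

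*(a) For all $U\in\mathcal U$ and $F\in\mathcal H$,*

$$L_*-\tfrac12\|S_UF-y\|^2\le Cm+C(\|F\|+\beta)\sqrt{ns\log n}.$$

*(b) For each cap $\Omega$ there are a $2s$-separated set $\mathcal O\subset\Omega$ and a vector $v\in\mathbb R^n$ such that*

$$cm\le\xi^\top v=\|v\|^2\le Cm,\qquad \|v\|_*\le C\rho_m,\qquad |f_*^\top v|\le C\beta s\sqrt n\log n,\tag{9}$$

*and, for all $U,V\in\mathcal U$,*

$$|\langle S_U^*v,S_V^*v\rangle|\le Cns\log n\,\Big(\sqrt s+\frac1m\sum_{o\in\mathcal O}D_{UV}(o,o)\Big).\tag{10}$$

Inequality (10) says that the same noise, placed at two different feature configurations, gives nearly orthogonal elements of $\mathcal H$. Lemmas 6 and 7 together tie the path length and the scale to the loss.

**Lemma 8.** *Let $t<T$ and $n^{1/4}\le N\le2n$.*

*(a) $R(t)\le C\rho_n\log^3n$.*

*(b) If $N\le n/\log^3n$ and $L(t)\ge L_*-2N$, then $R(t)\le C(\beta+\rho_N)\log^2n$.*

*(c) If $L(t)\le L_*-N$, then $a(t)^2=\tilde\Omega(\rho_N)$.*

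The last lemma is the freezing argument.

**Lemma 9.** *Let $n^{1/4}\le N_0\le\sqrt n$, and suppose that $f_*=0$ or $\rho_{N_0}\ge1$. If $U(t)$ is $2\kappa$-regular for all $t\le t_{N_0}$, then $t_{N_0}<\infty$, $T=\infty$, and*

$$\sup_{t\ge t_{N_0}}\|U(t)-U(t_{N_0})\|_F=\tilde O\big(N_0^{-1/(30\nu^2)}\big).$$

Its proof separates two kinds of times. When $G$ is large, the loss falls quickly and $U$ has little time to move. When $G$ is small, $F$ must correlate with $S_U^*v$. By (10) and Lemma 8, this can happen at only a few distinct configurations.

### C. Finalizing the Proof

*Proof of Theorem 4.* Lemma 9 applies with $N_0=\sqrt n$, because $\rho_{\sqrt n}=n^{1/(4\nu)}\ge1$. It gives $t_*<\infty$, $T=\infty$ and (5). Lemma 5 then gives the first two claims of (4). By Lemma 8(a) and $a\ge1/2$, the path has finite length, so $\theta(t)$ converges.

By (7) and Lemma 8(a), $a(\infty)^2=\tilde O(\rho_n)$. Lemma 8(c) with $N=L_*/2$ gives the matching lower bound, and $\rho_n=n^{d/(2d-2)}$. Finally, (7) and Lemma 8(b) give $a(t_*)^2\le n^{1/4}+\tilde O(n^{1/(4\nu)})$. ∎

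*Proof of Theorem 3.* Apply the Vapnik–Chervonenkis inequality to half-spaces. With probability at least $1-\delta/4$, every unit $x$ has positive inner product with at least $h_1/4\ge d$ rows of $A(0)$. Almost surely, any $d$ rows are linearly independent. By compactness of the sphere, $U(0)$ is then regular for some positive parameter. We can therefore fix $\kappa=\kappa(d,h_1,\delta)$ so that, with probability at least $1-\delta/2$, the matrix $U(0)$ is $4\kappa$-regular and $\alpha\le a(0)\le n^{1/8}$.

In case (i) take $N_0=n^{1/4}$, so that $\beta=0$ and $\rho_{N_0}\le n^{-1/8}$. In case (ii) take $N_0=n^{\nu/(2\nu+1)}$, so that $\rho_{N_0}=1$. Since $\|\dot U\|_F\le\|\dot\theta\|/a$, Lemma 8(b) gives, for $t<\min(T,t_{N_0})$,

$$\|U(t)-U(0)\|_F\le\frac{CR(t)}{a(0)^2}\le\frac{C(\beta+\rho_{N_0})\log^2n}{\alpha^2}.$$

This is $\tilde O(n^{-1/8})$ in case (i) and $O(\log^{-2}n)$ in case (ii). By continuity, $U$ stays $2\kappa$-regular until $t_{N_0}$. Lemma 9 bounds the remaining motion by $\tilde O(n^{-1/(120\nu^2)})$ and gives $T=\infty$. Convergence and (4) follow as above. ∎

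## V. Conclusion

On noisy data in fixed dimension, a first layer of constant width is enough for global convergence. The layer is not lazy, since its norm grows polynomially in $n$. Its direction is held in place by the noise that the next layer memorizes. Several questions remain.

- For a nonzero target at scale $\alpha=1$, regularity up to $t_*$ is a hypothesis of Theorem 4. Removing it requires control of the phase in which the signal is learned.
- Regularity forces $h_1\ge2d$. A first layer that reduces the dimension needs a different argument, as does the regime in which $d$ grows with $n$.
- We have not treated positive step sizes or an unpaired second layer, and we do not expect the exponent in (5) to be sharp.

## Appendix A. Omitted Proofs

### Proof of Proposition 1

(a) The upper bound holds because $x\mapsto\sigma(Ux)$ is 1-Lipschitz and has norm at least $\kappa$.

For the lower bound, fix a unit vector $o$ and let $I=\{r:U_r^\top o\ge\kappa\}$. Define $M_oz=U_I^+z_I$, where $U_I^+$ is the pseudoinverse, so that $\|M_o\|\le1/\kappa$. The coordinates of $\zeta_U(o)$ in $I$ are at least $\kappa$. Hence, if $\|\zeta_U(x)-\zeta_U(o)\|<\kappa$, all neurons in $I$ are active at $x$, and

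$$M_o\,\sigma(Ux)=x.\tag{11}$$

In that case $M_o\zeta_U(x)$ and $M_o\zeta_U(o)$ have norm at least 1 and point along $x$ and $o$. Radial projection is 1-Lipschitz outside the unit ball, so $\|x-o\|\le\|\zeta_U(x)-\zeta_U(o)\|/\kappa$. In the other case, use $\|x-o\|\le2$.

(b) The inner product is a mixed second difference of $K$ over two segments of length at most $s$. Both segments lie in $\{z\ge0:\kappa/2\le\|z\|\le1\}$, where $K$ is Lipschitz. This gives the bound $Cs$.

Suppose that $\lambda=\|\zeta_U(o)-\zeta_V(o')\|$ exceeds a large multiple of $s$. Then the angle between any point of the first segment and any point of the second lies in $[\lambda/2,\pi/2]$. The second derivatives of the angle, and hence of $K$, are $O(1/\lambda)$ there. Integrating over the two segments gives $Cs^2/\lambda$. ∎

### Proof of Proposition 2

Let $k$ be the even number in $\{h_1,h_1+1\}$, and view $\mathbb R^{h_1}$ as a subspace of $\mathbb R^k$. Regularity forces $k\ge4$.

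On $S^{k-1}$, the kernel $t(\pi-\arccos t)$ has eigenvalue of order $j^{-k}$ on spherical harmonics of large even degree $j$ [19, Proposition 5 and the discussion after it]. The eigenvalue is positive for every even $j$, because the kernel equals $\pi t/2+t\arcsin t$, whose coefficients of $t^2,t^4,\dots$ are positive. So every even function $g$ on $S^{k-1}$, extended 1-homogeneously and restricted to $\mathbb R^{h_1}$, satisfies

$$\|g\|_{\mathcal H}^2\le C\sum_{l\le k/2}\int_{S^{k-1}}|\nabla^lg|^2.\tag{12}$$

Fix a smooth cutoff $\chi$ equal to 1 on $[0,1]$ and 0 on $[2,\infty)$. With $M=M_{o_j}$, define the 1-homogeneous function

$$g_j(z)=\|Mz\|\;\psi_j\Big(\frac{Mz}{\|Mz\|}\Big)\;\chi\Big(\frac{\kappa}{2s_j}\Big\|\frac z{\|z\|}-\zeta_U(o_j)\Big\|\Big).$$

On $S^{k-1}$ the cutoff is supported within distance $4s_j/\kappa\le\kappa/2$ of $\zeta_U(o_j)$, and $\|Mz\|\ge1/2$ there. Thus $|\nabla^lg_j|\le Cs_j^{-l}$, and the right side of (12) for $g_j$ is at most $Cs_j^{k-1}s_j^{-k}=C/s_j$.

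We have $g_j(\sigma(Ux))=\psi_j(x)$ for all unit $x$. Indeed, (11) applies wherever the cutoff is nonzero, and by Proposition 1(a) the cutoff equals 1 wherever $\psi_j(x)\ne0$. The same proposition shows that the $g_j$ have disjoint supports on the sphere. The reflected supports miss the nonnegative orthant. Hence $F(z)=\sum_jb_j(g_j(z)+g_j(-z))$ has the required properties.

For the first bound in (3), split $f_*$ by a fixed partition of unity and treat each piece separately. For the second, place at each $x_i$ a bump of radius $c\Delta_i$ with value 1 at its center. The third follows from the second and $\|v\|^2\le\|v\|_*\|S_U^*v\|$. ∎

### Proof of Lemma 5

Put $\eta=n^{-52}$. Slabs and intersections of two half-spaces in $\mathbb R^{h_1}$ have bounded VC dimension. So, with probability $1-o(1)$, the fraction of rows of $B(0)$ in each such set is within $\eta$ of the set's Gaussian measure.

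Suppose that $\|B_p-B_p(0)\|\le\eta$ for all $p$. Then any $\chi_p\in\partial\sigma(B_p^\top z)$ equals $1\{B_p(0)^\top z>0\}$ unless $|B_p(0)^\top z|\le\eta\|z\|$. Consequently, for all $z,z'$ and all corresponding choices of $\chi_p,\chi_p'$,

$$\Big|\frac{z^\top z'}{h_1h_2}\sum_p\chi_p\chi_p'-K(z,z')\Big|\le C\eta\|z\|\|z'\|.\tag{13}$$

The loss is nonincreasing, so $\|e\|\le\sqrt n$ and $\|u\|\le2\sqrt n$. Consider the maximal initial subinterval of $[0,T)$ on which $\int_0^t\|e\|\le n^4$ and $a\le n^3$. There $\int_0^ta\|e\|_1\le n^8$. By (1), each row of $B$ has moved at most $n^8/\sqrt{h_2}\le\eta$, so (13) applies.

Fix $z$, and differentiate $(h_1h_2)^{-1/2}w^\top\sigma(B(t)z)$ and $\phi(t)(z)$ in time. Both start at zero. By (1) and (13), they differ by at most $C\eta n^8\|z\|$. Taking $z=\sigma(A(t)x_i)$ gives $\|u-S_UF\|\le C\eta n^{12}$. Next,

$$\frac d{dt}\big(a^2-\|\phi\|^2\big)=-2e^\top(u-S_UF).$$

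Integrating gives (8), since $C\eta n^{16}\le\varepsilon$. In particular $a\ge a(0)/2$ and $\|\phi\|\le a$.

Again by (13), $\|\dot B\|_F^2\ge a^2\|G\|^2-C\eta na^2\|e\|^2$. By (2) and (3), $\|G\|^2\ge c\Delta\|e\|^2\ge cn^{-3}\|e\|^2$. This proves (6). It follows that $\int\|e\|\le C\sqrt n/\Delta\le Cn^{7/2}$, and then (1) gives $a^2\le Cn^4$. Neither constraint defining the subinterval is ever attained, so the subinterval is all of $[0,T)$.

Finally, $\|F\|=a\|\phi\|\le a^2$ and $2a|\dot a|\le\dot R$. Also $\|\dot F\|\le|\dot a|\|\phi\|+a^2\|G\|\le3a\|\dot\theta\|$. This proves (7). ∎

### Proof of Lemma 6

Let $E=L-\frac12\|v-y\|^2$. On $[0,t]$, convexity of the square gives

$$n^{-3}\le E\le e^\top(u-v).\tag{14}$$

Hence $a\dot a=-e^\top u\le-e^\top v\le\rho\|G\|$. By (6),

$$\frac d{dt}a^4\le4\rho a^2\|G\|\le3\rho\dot R.$$

Using (8), $a\le n^3$ and $\rho\ge1/n$, we get

$$\|F\|^2\le\big(a^2+a(0)^2\big)\big(a^2-a(0)^2+\varepsilon\big)\le3\rho R+\rho^2.$$

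By (14) and (6), $E\le\|G\|(\|F\|+\rho)+\varepsilon\sqrt n$. Therefore $\|G\|\ge cE/\sqrt{\rho(R+\rho)}$, and

$$-\dot E=\|\dot\theta\|^2\ge\frac16\|G\|\dot R\ge\frac{cE\dot R}{\sqrt{\rho(R+\rho)}}.$$

Integration gives $\sqrt{1+R(t)/\rho}-1\le C\log(E(0)/E(t))\le C\log n$. ∎

### Proof of Lemma 7

Condition on the inputs. The $\xi_i$ are independent, centered and bounded by 2. The Hanson–Wright inequality [21] implies that, for every fixed matrix $Q$ and every $\tau\ge1$,

$$\Pr\big(|\xi^\top Q\xi-\mathbb E\,\xi^\top Q\xi|>\tau\|Q\|_F\big)\le2\exp(-c\tau).\tag{15}$$

We use this with $\tau=C\log n$ and a union bound over $m$, over $\Omega$, and over $U,V$ in an $n^{-3}$-net of $\mathcal U$. There are polynomially many cases. The entries of $S_US_V^*$ are Lipschitz in $(U,V)$, so passing from the net to $\mathcal U$ changes each quadratic form below by $O(1/n)$, which is negligible.

(a) Partition the sphere into $O(m)$ cells of diameter at most $s$. Let $P$ be the orthogonal projection of $\mathbb R^n$ onto vectors that are constant on each cell. Its rank is $O(m)$, so (15) gives $\|P\xi\|^2\le Cm$.

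By Proposition 1(b), $\|\Phi_U(x)-\Phi_U(x')\|^2\le Cs$ within a cell. So the positive semidefinite matrix $(I-P)S_US_U^*(I-P)$ has trace, and hence Frobenius norm, at most $Cns$. By (15), $\|S_U^*(I-P)\xi\|^2\le Cns\log n$.

By (3), the vector $g=S_UF-f_*$ equals $S_UF'$ for some $F'$ with $\|F'\|\le\|F\|+C\beta$. The claim follows from

$$L_*-\tfrac12\|S_UF-y\|^2=\xi^\top g-\tfrac12\|g\|^2\le\tfrac12\|P\xi\|^2+\|F'\|\,\|S_U^*(I-P)\xi\|.$$

(b) Let $\mathcal O$ be a maximal $18\kappa^{-2}s$-separated subset of $\Omega$, so $|\mathcal O|=\Theta(m)$. At each $o\in\mathcal O$, fix two nonnegative $s$-bumps $\psi_o^\pm$ with disjoint supports, each equal to 1 on a ball of radius $s/10$. Since $n/m\ge\log^2n$, Chernoff's bound shows that, with probability $1-o(1)$, all these balls of radius $s$ or $s/10$ contain $\Theta(n/m)$ inputs.

Choose $\lambda_o=\Theta(1)$ so that $\psi_o=\psi_o^+-\lambda_o\psi_o^-$ sums to zero over the sample. The vector $(\psi_o(x_i))_i$ has squared norm $\Theta(n/m)$. Let $\omega_o$ be its normalization. The $\omega_o$ are unit vectors with disjoint supports and zero sum, and $\|\omega_o\|_1^2\le Cn/m$. Set

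$$\Pi=\sum_o\omega_o\omega_o^\top,\qquad v=\Pi\xi.$$

The coefficients $\omega_o^\top\xi$ are independent and centered, with variance $\Theta(1)$. So (15) gives the first part of (9). Proposition 2 then gives

$$\|v\|_*^2\le C\frac m{ns}\sum_o(\omega_o^\top\xi)^2\le C\rho_m^2.$$

The zero sums give $|\omega_o^\top f_*|\le C\beta s\sqrt{n/m}$, so $\|\Pi f_*\|\le C\beta s\sqrt n$. Hoeffding's inequality completes (9).

For (10), put $Q_{oo'}=\langle S_U^*\omega_o,S_V^*\omega_{o'}\rangle$. The zero sums allow us to write $S_U^*\omega_o=\sum_i(\omega_o)_i(\Phi_U(x_i)-\Phi_U(o))$. By Proposition 1(b),

$$|Q_{oo'}|\le C\frac{ns}mD_{UV}(o,o').$$

Only the diagonal entries contribute to $\mathbb E\langle S_U^*v,S_V^*v\rangle$. They give the sum in (10).

Fix $o$ and $\lambda\in[s,2]$. By Proposition 1(a), at most $Cm\lambda^\nu\le Cm\lambda$ points $o'$ satisfy $\|\zeta_U(o)-\zeta_V(o')\|\le\lambda$. Summing over dyadic $\lambda$ gives $\sum_{o'}D_{UV}(o,o')^2\le Cms$. Hence $\|\Pi S_US_V^*\Pi\|_F=\|Q\|_F\le Cns\sqrt s$, and (15) proves (10). ∎

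### Proof of Lemma 8

(a) By (2) and (3), $\|y\|_*\le C\rho_n\log n$. Lemma 6 with $v=y$ proves the claim as long as $L\ge n^{-3}$. Afterwards, (3) and (6) give

$$\dot R\le-\frac{6\dot L}{\|G\|}\le-\frac{C\dot L}{\sqrt{\Delta L}}.$$

So $R$ increases by at most $C\sqrt{n^{-3}/\Delta}\le C$.

(b) Take $v$ from Lemma 7(b) with $m=\lceil CN\rceil$, where $C$ is large enough that $\frac12\|v\|^2\ge2N+1$. Then

$$\tfrac12\|f_*+v-y\|^2=L_*-\tfrac12\|v\|^2\le L(t)-1,\qquad \|f_*+v\|_*\le C(\beta+\rho_N).$$

Apply Lemma 6 to $f_*+v$.

(c) By (6), $\frac12\|S_UF-y\|^2\le L+1$. Apply Lemma 7(a) with $m=\lfloor\min(cN,n/\log^2n)\rfloor$ and $c$ small. It gives $\|F\|+\beta\ge c\rho_m/\sqrt{\log n}$. By (7), $\|F\|+\beta\le Ca^2$. ∎

### Proof of Lemma 9

If $t_{N_0}$ were infinite, then $T=\infty$ and (6) would give $L\to0$, contradicting $L_*\ge cn$. So $t_{N_0}<\infty$. Put $U^0=U(t_{N_0})$. Let $T_1\le\infty$ be the first later time at which $\|U-U^0\|_F=\kappa/4$. Then $T_1\le T$.

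Split $[t_{N_0},T_1)$ into the intervals $\mathcal T_N$ on which $N\le L_*-L\le2N$, where $N=2^jN_0\le2n$. Fix one of them. The hypothesis gives $\beta\le C\rho_N$. So Lemma 8 and (1) give

$$R=\tilde O(\rho_N)\ \text{ and }\ a^2=\tilde\Omega(\rho_N)\ \text{ on }\mathcal T_N,\qquad \int_{\mathcal T_N}\|\dot\theta\|^2\le N.\tag{16}$$

Set

$$\gamma=\frac1{15\nu},\qquad m=\lceil N^{1-\gamma}\rceil,\qquad s=m^{-1/\nu},\qquad J=\lceil N^{4\gamma}\rceil.$$

Then $m$ is in the range of Lemma 7, and $\rho_N/\rho_m\le N^{3\gamma/2}$.

Fix a cap $\Omega$ with center $x_\Omega$, and take $\mathcal O$ and $v$ from Lemma 7(b). Let

$$I=I(\Omega)=\{r:(U_r^0)^\top x_\Omega\ge\kappa\}.$$

For every $U$ within $\kappa/4$ of $U^0$, the neurons in $I$ are active throughout $\Omega$, and $U_I$ has least singular value at least $\kappa$. Put $W(U)=U_I/\|U_I\|_F$ and $W(t)=W(U(t))$. We first bound the motion of $W$.

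**Step 1: distinct configurations give nearly orthogonal patterns.** Let $U,V$ be unit-norm matrices within $\kappa/4$ of $U^0$, and let $\lambda=\|W(U)-W(V)\|_F$. We claim that

$$|\langle S_U^*v,S_V^*v\rangle|\le Cns\log n\,\min\{1,\sqrt{s/\lambda}\}.\tag{17}$$

Consider the linear map that sends a matrix $Y$ to the vector of quadratic forms $x\mapsto U_Ix\wedge Yx$. If $Yx$ is parallel to $U_Ix$ for every $x$, then $Y$ is a multiple of the injective matrix $U_I$. So the kernel of this map is exactly $\mathbb RU_I$. By compactness, its least nonzero singular value is bounded below uniformly in $U$.

The angle between $U_I$ and $V_I$ is acute, so $V_I$ is at distance at least $c\lambda$ from this kernel. Hence some coordinate $q(x)$ of $U_Ix\wedge V_Ix$ has sup norm on the sphere satisfying $c\lambda\le\|q\|\le1$. For $o\in\Omega$,

$$\|\zeta_U(o)-\zeta_V(o)\|\ge\|\sigma(Uo)\wedge\sigma(Vo)\|\ge|q(o)|.$$

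For a nonzero quadratic form, the set $\{x\in S^{d-1}:|q(x)|\le\tau\|q\|\}$ has measure at most $C\sqrt\tau$ [22]. If $\tau\ge s$ and $|q(o)|\le\tau$, then $|q|\le3\tau$ on the ball of radius $s$ about $o$. These balls are disjoint, so at most $Cm\sqrt{\tau/\lambda}$ points of $\mathcal O$ have $|q(o)|\le\tau$. Therefore

$$\frac1m\sum_oD_{UV}(o,o)\le\frac1m\int_0^1\#\{o:|q(o)|\le s/b\}\,db\le C\sqrt{s/\lambda}.$$

Together with (10), $D_{UV}\le1$ and $\lambda\le2$, this proves (17).

**Step 2: times with a large gradient.** Let $\Gamma=c_1m/\rho_m$, where $c_1$ is a small constant. Call $t\in\mathcal T_N$ *steep* if $\|G(t)\|>\Gamma$, and *flat* otherwise. At steep times, (6) gives $\|\dot\theta\|\ge a\Gamma/2$, so

$$\|\dot W\|_F\le\frac{C\|\dot\theta\|}a\le\frac{C\|\dot\theta\|^2}{a^2\Gamma}.$$

By (16),

$$\int_{\rm steep}\|\dot W\|_F=\tilde O\Big(\frac{N/\rho_N}{m/\rho_m}\Big)=\tilde O\big(N^{-\gamma/(2\nu)}\big).\tag{18}$$

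**Step 3: times with a small gradient.** Write $v^\top u=v^\top\xi+v^\top f_*+v^\top e$ and use (9). The first term is at least $cm$. The second is $o(m)$, because

$$\frac{\beta s\sqrt n}m=\frac{\beta\sqrt s}{\rho_m}\le CN^{3\gamma/2-(1-\gamma)/(2\nu)}$$

and the exponent is negative. At a flat time, the third is at most $C\rho_m\Gamma=Cc_1m$ in absolute value. Choosing $c_1$ small and using (6), we obtain

$$\langle F(t),S_{U(t)}^*v\rangle\ge cm\qquad\text{at every flat time.}\tag{19}$$

Suppose there were flat times $\tau_1<\dots<\tau_J$ at which the values of $W$ are pairwise at least $J^2s$ apart. Put $\Psi_j=S_{U(\tau_j)}^*v$. By (17), the sum of any subset of the $\Psi_j$ has squared norm at most $CJns\log n$. Since $F(0)=0$ and $\|\dot F\|\le\dot R$, (19) gives

$$cJm\le\sum_j\langle F(\tau_j),\Psi_j\rangle=\int_0^{\tau_J}\Big\langle\dot F(t),\sum_{j:\tau_j\ge t}\Psi_j\Big\rangle dt\le R(\tau_J)\sqrt{CJns\log n}.$$

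By (16), this implies $\sqrt J=\tilde O(\rho_N/\rho_m)=\tilde O(N^{3\gamma/2})$, which contradicts $\sqrt J\ge N^{2\gamma}$. So the values of $W$ at flat times are covered by fewer than $J$ balls of radius $J^2s$.

**Step 4: the motion in one cap.** Fix $t'\in\mathcal T_N$. The function $t\mapsto\|W(t)-W(t')\|_F$ is locally absolutely continuous on $\mathcal T_N$, and its range is an interval containing 0. The image of the flat times has measure at most

$$2J^3s\le CN^{12\gamma-(1-\gamma)/\nu}\le CN^{-2\gamma}.$$

The image of the steep times has measure at most the integral in (18). Hence $W(\mathcal T_N)$ has diameter at most $\delta_N=\tilde O(N^{-1/(30\nu^2)})$.

**Step 5: combining the caps.** Let $U,V$ be two values of $U(t)$ on $\mathcal T_N$. By Step 4, for each cap there is $\mu_\Omega>0$ with

$$\|V_{I(\Omega)}-\mu_\Omega U_{I(\Omega)}\|_F\le\delta_N.$$

If two caps $\Omega,\Omega'$ intersect, their centers are within $\kappa/2$ of each other. Some neuron has $(U_r^0)^\top x_\Omega\ge2\kappa$, and it belongs to both index sets. Thus $|\mu_\Omega-\mu_{\Omega'}|\le C\delta_N$. The sphere is connected and the cover is finite, so all $\mu_\Omega$ lie within $C\delta_N$ of a single $\mu>0$.

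Every neuron $r$ belongs to $I(\Omega)$ for a cap containing $U_r^0/\|U_r^0\|$. Hence $\|V-\mu U\|_F\le C\delta_N$. Both matrices have unit norm, so $\|V-U\|_F\le C\delta_N$.

Summing over $N=2^jN_0$ gives

$$\|U(t)-U^0\|_F=\tilde O\big(N_0^{-1/(30\nu^2)}\big)\qquad\text{on }[t_{N_0},T_1).$$

This is less than $\kappa/8$ for large $n$. By continuity $T_1=\infty$, and hence $T=\infty$. ∎

## References

[1] C. Zhang, S. Bengio, M. Hardt, B. Recht, and O. Vinyals. Understanding deep learning requires rethinking generalization. arXiv:1611.03530, 2016.

[2] Z. Kong. Convergence analysis of training two-hidden-layer partially over-parameterized ReLU networks via gradient descent. *International Journal of Information, Control and Computer Sciences*, 14(6), 2020.

[3] S. S. Du, X. Zhai, B. Póczos, and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. arXiv:1810.02054, 2018.

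[4] Z. Allen-Zhu, Y. Li, and Z. Song. A convergence theory for deep learning via over-parameterization. arXiv:1811.03962, 2018.

[5] D. Zou and Q. Gu. An improved analysis of training over-parameterized deep neural networks. arXiv:1906.04688, 2019.

[6] L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

[7] C. Liu, L. Zhu, and M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. arXiv:2010.01092, 2020.

[8] E. Littwin, O. Saremi, S. Zhai, V. Thilak, H. Goh, J. M. Susskind, and G. Yang. Implicit acceleration and feature learning in infinitely wide neural networks with bottlenecks. arXiv:2107.00364, 2021.

[9] Q. Nguyen and M. Mondelli. Global convergence of deep networks with one wide layer followed by pyramidal topology. *NeurIPS*, 2020.

[10] S. Bombari, M. H. Amani, and M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. *NeurIPS*, 2022.

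[11] Q. Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. arXiv:2101.09612, 2021.

[12] Y. Wang. Convergence of gradient descent for general neural network architectures beyond the NTK regime. arXiv:2606.23364, 2026.

[13] A. Montanari and P. Urbani. Dynamical decoupling of generalization and overfitting in large two-layer networks. arXiv:2502.21269, 2025.

[14] A. Han, W. Huang, Z. Zhou, G. Niu, W. Chen, J. Yan, A. Takeda, and T. Suzuki. On the role of label noise in the feature learning process. arXiv:2505.18909, 2025.

[15] C. Stephenson, S. Padhy, A. Ganesh, Y. Hui, H. Tang, and S. Chung. On the geometry of generalization and memorization in deep neural networks. arXiv:2105.14602, 2021.

[16] S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. *NeurIPS*, 2018.

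[17] M. Puthawala, K. Kothari, M. Lassas, I. Dokmanić, and M. de Hoop. Globally injective ReLU networks. *Journal of Machine Learning Research*, 23, 2022.

[18] A. Rakhlin and X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.

[19] A. Bietti and J. Mairal. On the inductive bias of neural tangent kernels. arXiv:1905.12173, 2019.

[20] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee. Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics*, 20:119–154, 2020.

[21] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18, 2013.

[22] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8:233–248, 2001.
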